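# Kantorovich-Type Theorems with Almost Everywhere Superlinear Rates for Newton-Secant and Broyden Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amaral, Santos, Silva and Souza proved a Newton-Kantorovich theorem, with a linear rate, for a Newton-secant method applied to $f+g+F\ni0$ with nonsmooth $g$. We weaken its hypotheses and, in $\mathbb R^n$, obtain superlinear rates without semismoothness. If the divided differences are poised, $f'$ is Hölder and accurately approximated, and the limit avoids a null set determined by $g$, then the error is at most $k^{-(1/\max\{2,n\}-o(1))k}$. The exponent is sharp for every $n$. We then let Broyden's update produce the divided differences, at one evaluation per step and with no a priori bound on them. Suppose that the first linearized problem has a $\kappa$-Lipschitz solution branch and a $\mu$-Lipschitz linearization error, with $\kappa\mu\le1/12$. Then the ratios of successive errors are square summable for all perturbations in a ball except a fraction $C_n(\kappa\mu)^2$, and for almost all of them if the matrices are clipped. No deterministic method using one evaluation per step guarantees this with a power below two.

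**Keywords:** Newton-Kantorovich theorem, divided differences, Newton-secant method, Broyden's method, generalized equations.

**AMS Subject Classification:** 65K15; 65J15; 49M15; 49J53.

## 1 Introduction

We consider the generalized equation
$$f(x)+g(x)+F(x)\ni0,\tag{1.1}$$
where $\mathbb X$, $\mathbb Y$ are Banach spaces, $f:\mathbb X\to\mathbb Y$ is differentiable, $g:\mathbb X\to\mathbb Y$ is continuous and $F:\mathbb X\rightrightarrows\mathbb Y$ has closed graph. The Newton-secant iteration is
$$f(x_k)+g(x_k)+\big(A_k+[x_{k-1},x_k;g]\big)(x_{k+1}-x_k)+F(x_{k+1})\ni0,\quad k\ge1.\tag{1.2}$$
With $A_k=f'(x_k)$ it was studied by Catinas [4] for equations and by Geoffroy and Piétrus [10] for inclusions. Amaral, Santos, Silva and Souza [1, Theorem 2] allowed an approximate derivative $A_k$. They assumed that $f'$ is Hölder, that the inverse of the first linearization has the Aubin property, and that
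$$\|[y,z;g]-[x,y;g]\|\le\overline M.\tag{1.3}$$
Under smallness conditions they obtained an error bound $O(h^k)$. Their $h$ is at least $\overline M$ times the Aubin modulus, even when $A_k$ is exact.

Condition (1.3) makes $g$ Lipschitz but gives no further smoothness. In this generality the rates known to us are linear, as in the Kantorovich-type framework of Cibulka et al. [5]. The local theorem of [7], for (1.2) with Broyden's update of $A_k$, also gives a linear rate. Superlinear convergence is known under semismoothness [14, 16] and, for Broyden's method, under differentiability-type conditions at the solution [2, 11, 15]. The explicit rate $k^{-k/2}$ for Broyden's method in [13] concerns smooth equations.

We prove two theorems. Theorem 2 contains the convergence theorem of [1]. In finite dimensions, for poised divided differences and limits outside a null set, it replaces the contribution of $g$ to the convergence factor by $O(k^{-1/\alpha})$, for any $\alpha>\max\{2,n\}$. Its linear part follows the usual argument of [1, 5], and superlinear convergence at a point of differentiability is elementary. The new content is the rate.

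Theorem 3 treats divided differences generated by Broyden's update, for which (1.3) is not available in advance. The classical analysis [3] needs summability of the deviations of the secant slopes from the derivative at the solution, and differentiability alone does not provide it. We show that bounded deterioration holds *on average over the data*, because the step lengths define a filtration along which the mean derivatives form a martingale. This gives square summable error ratios in every finite dimension. The price is a Lipschitz solution branch and a stronger smallness condition than in [1]. Both theorems use Dorronsoro's idea [9] that a Lipschitz function is nearly affine at most scales.

Section 2 collects the tools. Sections 3 and 4 prove the two theorems, Section 5 shows that their exponents are sharp, and Section 6 concludes.

## 2 Preliminaries

Open and closed balls are written $\mathbb B_\rho(x)$ and $\mathbb B_\rho[x]$, and $e(C,D)=\sup_{x\in C}\operatorname{dist}(x,D)$. The spaces $\mathbb R^n$ are Euclidean and $|E|$ is Lebesgue measure. For matrices, $\|\cdot\|$ is the operator norm, while $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and product. Constants $C_n$ depend only on $n$ and may change from line to line. We put $\nu=\max\{2,n\}$.

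**Definition 1.** A divided difference of $g$ at $x\ne y$ is an operator $[x,y;g]\in\mathcal L(\mathbb X,\mathbb Y)$ with $[x,y;g](y-x)=g(y)-g(x)$. The divided differences are *$\sigma$-poised*, $\sigma\ge1$, if for all $x\neq y$ and every continuous affine map $\ell$,
$$\|[x,y;g]-\ell'\|\le\frac{\sigma}{\|x-y\|}\sup\big\{\|g(z)-\ell(z)\|:\ \|z-y\|\le\sigma\|x-y\|\big\}.\tag{2.1}$$

*Remark 1.* The notion comes from derivative-free optimization [6]. In $\mathbb R^n$, take points $z_1=x,z_2,\dots,z_n$ and let $Z$ have the columns $z_i-y$. Suppose that $\|z_i-y\|\le c_1\|x-y\|$ and $\|Z^{-1}\|\le c_2/\|x-y\|$, and define $[x,y;g](z_i-y)=g(z_i)-g(y)$. The columns of $([x,y;g]-\ell')Z$ are $(g-\ell)(z_i)-(g-\ell)(y)$. Hence (2.1) holds with $\sigma=\max\{c_1,2\sqrt n\,c_2\}$. Orthogonal columns of equal length give $c_1=c_2=1$. This choice is available for every $g$ and uses as many function values as the coordinate formula of [1, Example 4].

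**Definition 2.** A multifunction $\Gamma:\mathbb Y\rightrightarrows\mathbb X$ has the Aubin property at $0$ for $\bar x\in\Gamma(0)$, with modulus $\kappa>0$ and radii $a,b$, if
$$e(\Gamma(y)\cap\mathbb B_a(\bar x),\Gamma(y'))\le\kappa\|y-y'\|\quad\text{for all }y,y'\in\mathbb B_b(0).$$

For $g:\mathbb R^n\to\mathbb R^m$ let
$$\beta(x,\rho)=\min_{P\in\mathbb R^{m\times n}}\ \sup_{\|z-x\|\le\rho}\frac{\|g(z)-g(x)-P(z-x)\|}{\rho}.$$
The next two propositions are variants of Dorronsoro's estimates [9]. We include proofs, by standard Fourier arguments. Both use the elementary bound
$$\sum_{j\ge0}4^j\min\{16^{-j}\|\zeta\|^4,1\}\le C\|\zeta\|^2,\qquad\zeta\in\mathbb R^n.\tag{2.2}$$

**Proposition 1.** *Let $g:\mathbb R^n\to\mathbb R^m$ be continuous, and Lipschitz on an open set $\mathcal O$. There is a null set $\mathcal N\subset\mathcal O$ such that, at each $x\in\mathcal O\setminus\mathcal N$, $g$ is differentiable and $\sum_{j\ge0}\beta(x,2^{-j}\rho)^\alpha<\infty$ for all $\rho>0$ and $\alpha>\nu$.*

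*Proof.* Differentiability is Rademacher's theorem. Each $\beta(x,\rho)$ is finite, and $\beta(x,\rho')\le(\rho/\rho')\beta(x,\rho)$ for $\rho'\le\rho$. Convergence for one $\alpha$ implies it for all larger ones. Using cut-off functions, it therefore suffices to treat a fixed $\alpha>\nu$, $\rho=1$, and a Lipschitz $g$ with compact support.

Let $\varphi\ge0$ be smooth, even, supported in $\mathbb B_1(0)$ and of integral one. Put $\varphi_j=2^{jn}\varphi(2^j\cdot)$ and
$$u_j=2^j(\varphi_{j+1}-\varphi_j)*g,\qquad v_j=2^{-j}(\varphi_{j+1}+\varphi_j)*u_j .$$
Since $\hat\varphi$ is bounded and $\hat\varphi(\zeta)=1+O(\|\zeta\|^2)$, Plancherel's theorem and (2.2) give $\sum_j\|u_j\|_{L^2}^2<\infty$. The $u_j$ are uniformly bounded and $\alpha>2$, so $\sum_j\|u_j\|_{L^\alpha}^\alpha<\infty$. Telescoping gives $g=\varphi*\varphi*g+\sum_{j\ge0}v_j$ uniformly. Define
$$W_{ij}(x)^\alpha=2^{jn}\int_{\|z-x\|\le2^{1-\min\{i,j\}}}\|u_j(z)\|^\alpha\,dz.$$
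By Hölder's inequality, $\|v_j\|\le C2^{-j}W_{ij}(x)$ and $\|v_j''\|\le C2^jW_{ij}(x)$ on $\mathbb B_{2^{-i}}[x]$. Apply Taylor's formula to $\varphi*\varphi*g$ and to $v_j$ for $j<i$, and use the first bound for $j\ge i$. For a fixed compact set $K$ this gives
$$\beta(x,2^{-i})\le C2^{-i}\mathbf 1_K(x)+C\sum_j2^{-|i-j|}W_{ij}(x).$$
Fubini's theorem gives $\|W_{ij}\|_{L^\alpha}\le C2^{|i-j|n/\alpha}\|u_j\|_{L^\alpha}$. As $\alpha>n$, Young's inequality for sequences yields $\sum_i\|\beta(\cdot,2^{-i})\|_{L^\alpha}^\alpha<\infty$. □

For a cube $Q$ with centre $c_Q$, let $Q^*=\mathbb B_{8\operatorname{diam}Q}[c_Q]$.

**Proposition 2.** *Let $\phi:\mathbb R^n\to\mathbb R^m$ be $\mu$-Lipschitz. Let $J_Q$ be the mean of $\phi'$ over $Q$ and $\ell_Q(z)=\phi(c_Q)+J_Q(z-c_Q)$. Some translate of the grid of half-open dyadic cubes of side at most one satisfies*
$$\sum_{Q\subset\Omega}(\operatorname{diam}Q)^{-2}\int_{Q^*}\|\phi-\ell_Q\|^2\le C_n\mu^2,$$
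*where $\Omega$ is the union of its unit cubes that meet $\mathbb B_3(0)$.*

*Proof.* All the sets $Q^*$ involved lie in $\mathbb B_{12\sqrt n}[0]$. After subtracting $\phi(0)$ and cutting off, we may assume that $\phi$ has compact support and $\|\phi'\|_{L^2}\le C_n\mu$. Sum over all cubes of side $t=2^{-j}$ and average over translations in $[0,1)^n$. The result is at most
$$t^{-n-2}\int_{\|v\|\le8\sqrt n\,t}\int_{\mathbb R^n}\|\phi(c+v)-\phi(c)-J_t(c)v\|^2\,dc\,dv,$$
where $J_t(c)$ is the mean of $\phi'$ over the cube of side $t$ centred at $c$. As a function of $c$, the expression in the norm is obtained from $\phi$ by the Fourier multiplier
$$e^{\mathrm i\langle\zeta,v\rangle}-1-\mathrm i\langle\zeta,v\rangle\prod_{l=1}^n\frac{\sin(t\zeta_l/2)}{t\zeta_l/2}.$$
The product is both $1+O(t\|\zeta\|)$ and $O(1/(t\|\zeta\|))$. So the multiplier is bounded by $C_n\min\{t^2\|\zeta\|^2,1\}$. By Plancherel's theorem and (2.2), the sum over $j$ has average at most $C_n\mu^2$. Some translate does not exceed the average. □

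We also need the set-valued contraction principle [8, Theorem 5E.2].

**Theorem 1.** *Let $\Phi:\mathbb X\rightrightarrows\mathbb X$ have closed graph, and let $\rho>0$ and $0\le\lambda<1$. Suppose that $\operatorname{dist}(\bar x,\Phi(\bar x))<(1-\lambda)\rho$ and that $e(\Phi(u)\cap\mathbb B_\rho[\bar x],\Phi(v))\le\lambda\|u-v\|$ for $u,v\in\mathbb B_\rho[\bar x]$. Then $\Phi$ has a fixed point in $\mathbb B_\rho[\bar x]$.*

## 3 Newton-Kantorovich theorem

Write $T=f+g$, $L_k=A_k+[x_{k-1},x_k;g]$, $B_k=L_k-L_1$, and
$$s_k=x_{k+1}-x_k,\qquad d_k=\|s_k\|,\qquad R_k=T(x_{k+1})-T(x_k)-L_ks_k,$$
$$H(x)=T(x_1)+L_1(x-x_1)+F(x),\qquad\phi(x)=T(x)-T(x_1)-L_1(x-x_1).$$
The accuracy of $A_k$ is measured by
$$\varepsilon_k=\frac{\|f(x_{k+1})-f(x_k)-A_ks_k\|}{d_k},\qquad\bar\varepsilon_k=\frac{\varepsilon_2+\dots+\varepsilon_{k+1}}k .$$
If $d_k=0$, then $x_k$ is a solution and we continue the sequence as a constant. Throughout, $0/0=0$.

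**Theorem 2.** *Let $x_0\ne x_1$ and $\mathcal O=\mathbb B_r(x_1)$. Let $f$ be Fréchet differentiable on $\mathcal O$, let $g$ be continuous, and let $F$ have closed graph. Suppose that:*

*(i) for $x\in\mathcal O\cup\{x_0\}$ and $y,z\in\mathcal O$ with $x\ne y$,*
$$\|g(z)-g(y)-[x,y;g](z-y)\|\le\overline M\|z-y\|,\qquad\|[x,y;g]-[x_0,x_1;g]\|\le M_0;$$

*(ii) $\sup_{x\in\mathcal O}\|f'(x)-A_k\|\le\omega$ and $\|A_k-A_1\|\le\omega_0$ whenever $x_1,\dots,x_k\in\mathcal O$;*

*(iii) $H^{-1}$ has the Aubin property at $0$ for $x_2$, with modulus $\kappa$ and radii $a,b$, and $\|x_2-x_1\|\le\eta$;*

*(iv) with $\delta=\omega+\overline M>0$ and $\chi=\omega_0+M_0$, there is $\gamma>0$ such that*
$$\kappa<\gamma(1-\kappa\chi),\quad h:=\gamma\delta<1,\quad0<\eta<(1-h)r,\quad r\le a,\quad\max\{\delta,\chi\}\,r\le b.$$

*Call a sequence starting with $x_0,x_1,x_2$ admissible if it satisfies (1.2) and $d_{k+1}\le\gamma\|R_k\|$ for $k\ge1$. Then:*

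*(a) Every finite admissible sequence can be continued. Every infinite one satisfies $d_{k+1}\le hd_k$ and converges to a solution $x_*\in\mathcal O$ of (1.1), with*
$$\|x_k-x_*\|\le\frac{d_k}{1-h}\le\frac{\eta h^{k-1}}{1-h},\qquad k\ge1.\tag{3.1}$$

*(b) Let $\mathbb X=\mathbb R^n$, $\mathbb Y=\mathbb R^m$, and let the divided differences be $\sigma$-poised. There is a null set $\mathcal N\subset\mathcal O$, determined by $g$ alone, with the following property. For $x_*\in\mathcal O\setminus\mathcal N$ and $\alpha>\nu$ there is $C$ such that every admissible sequence with limit $x_*$ satisfies*
$$\|x_{k+2}-x_*\|\le\frac{\eta}{1-h}\big(\gamma\bar\varepsilon_k+Ck^{-1/\alpha}\big)^k,\qquad k\ge1.\tag{3.2}$$
*If also $\varepsilon_k\to0$, the convergence is Q-superlinear.*

*Remark 2.* Part (a) contains the convergence statement of [1, Theorem 2]. Use the constants $K,\xi,M,\upsilon,s$ of that theorem, and write $\bar m,\bar\eta,\bar h$ for its $m,\eta,h$. We read its hypotheses as its proof does: they hold at $x_0$ and on $\mathbb B_s(x_1)$, $\|A(x_1)-f'(x_1)\|\le\bar m$, and (1.3) holds whenever $x\ne y$ and $y\ne z$. Then (i)–(iii) hold with
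$$r=s/2,\quad\eta=\bar\eta/2,\quad M_0=2\overline M,\quad\omega=Kr^\xi+Mr^\upsilon+\bar m,\quad\omega_0=Mr^\upsilon+2\bar m.$$
Here $\kappa\delta/(1-\kappa\chi)<\bar h$, so $\gamma$ can be chosen with $h<\bar h$. Condition (iv) of [1] then implies ours. In finite dimensions, (a) also shows that shortest steps are admissible, so $\gamma$ need not be known.

We prove Theorem 2 through two lemmas.

**Lemma 1.** *Under (i)–(iv), an admissible sequence satisfies $x_k\in\mathcal O$, $\|R_k\|\le\delta d_k$ and $d_{k+1}\le hd_k$ for $k\ge1$, as far as it is defined. If it is finite, it can be continued.*

*Proof.* If $x_1,\dots,x_{k+1}\in\mathcal O$, then (i), (ii) and the mean value inequality give $\|R_k\|\le\delta d_k$. Hence $d_{k+1}\le hd_k$ and $\|x_{k+2}-x_1\|\le\eta/(1-h)<r$. The first claim follows by induction. Conditions (i) and (ii) also give $\|B_k\|\le\chi$, and $\|\phi(x)\|\le\delta\|x-x_1\|$ on $\mathcal O$.

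Put $\psi_k(x)=-\phi(x_k)-B_k(x-x_k)$. Then (1.2) is equivalent to $x_{k+1}\in H^{-1}(\psi_k(x_{k+1}))$, and
$$\psi_k(x_k)-\psi_{k-1}(x_k)=-R_{k-1}.$$
Let $x_0,\dots,x_k$ be admissible, $k\ge2$, and let $\rho=\gamma\|R_{k-1}\|\le hd_{k-1}$. If $\rho=0$, take $x_{k+1}=x_k$. Otherwise each $x\in\mathbb B_\rho[x_k]$ satisfies $d_1+\dots+d_{k-1}+\|x-x_k\|<r$. Therefore $\|x-x_2\|<a$ and
$$\|\psi_k(x)\|\le\delta\|x_k-x_1\|+\chi\|x-x_k\|<b.$$
Likewise $\|\psi_{k-1}(x_k)\|<b$. The map $\Phi=H^{-1}\circ\psi_k$ has closed graph, and (iii) gives
$$\operatorname{dist}(x_k,\Phi(x_k))\le\kappa\|R_{k-1}\|<(1-\kappa\chi)\rho,\qquad e(\Phi(u)\cap\mathbb B_\rho[x_k],\Phi(v))\le\kappa\chi\|u-v\|$$
for $u,v\in\mathbb B_\rho[x_k]$. Theorem 1 provides $x_{k+1}$. □

Lemma 1 shows that every infinite admissible sequence has a limit $x_*\in\mathcal O$ satisfying (3.1).

**Lemma 2.** *In the setting of (b), put $c=\sigma+1/(1-h)$, $\rho_j=2^{-j}c\eta$ and $b_j=\beta(x_*,\rho_j)$. If $\sum_jb_j^{\alpha'}<\infty$ for some $\alpha'\in(1,\alpha)$, then (3.2) holds.*

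*Proof.* Let $P_j$ attain the minimum defining $b_j$. Comparing the two approximations on $\mathbb B_{\rho_{j+1}}[x_*]$ gives
$$\|P_{j+1}-P_j\|\le2b_j+b_{j+1}.\tag{3.3}$$
Fix $k$. If $d_{k+1}\le\eta k^{-k}$, then (3.1) gives (3.2) with any $C\ge1$. Otherwise set $j(i)=\lfloor\log_2(\eta/d_i)\rfloor$ for $1\le i\le k+1$. These integers are nondecreasing, and
$$\rho_{j(i)}/2<cd_i\le\rho_{j(i)},\qquad0\le j(i)\le k\log_2k.$$

Let $2\le i\le k+1$. By (3.1), the ball $\mathbb B_{\sigma d_{i-1}}[x_i]$ lies in $\mathbb B_{\rho_{j(i-1)}}[x_*]$, and $x_i,x_{i+1}\in\mathbb B_{\rho_{j(i)}}[x_*]$. So (2.1) and the definition of $b_j$ give
$$\|[x_{i-1},x_i;g]-P_{j(i-1)}\|\le2c\sigma b_{j(i-1)},\qquad\|g(x_{i+1})-g(x_i)-P_{j(i)}s_i\|\le4c\,b_{j(i)}d_i.$$
Together with (3.3), this yields
$$\frac{d_{i+1}}{d_i}\le\gamma\frac{\|R_i\|}{d_i}\le\gamma\varepsilon_i+\gamma(2c\sigma+4c+3)\sum_{j=j(i-1)}^{j(i)}b_j.$$
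Since $d_{i+1}\le hd_i$, at most $1+1/(1-h)$ indices $i$ share a value of $j(i)$. Each $j$ thus occurs in at most $2+1/(1-h)$ of these sums. By Hölder's inequality,
$$\frac1k\sum_{i=2}^{k+1}\frac{d_{i+1}}{d_i}\le\gamma\bar\varepsilon_k+\frac{C'}k(1+k\log_2k)^{1-1/\alpha'}\Big(\sum_jb_j^{\alpha'}\Big)^{1/\alpha'}\le\gamma\bar\varepsilon_k+Ck^{-1/\alpha}.$$
By the arithmetic-geometric mean inequality, $d_{k+2}/d_2$ is at most the $k$-th power of the right side. Now apply (3.1) and $d_2\le\eta$. □

*Proof of Theorem 2.* By (1.2), $R_k\in T(x_{k+1})+F(x_{k+1})$, and $R_k\to0$ by Lemma 1. Since $T$ is continuous and $F$ has closed graph, $x_*$ solves (1.1). This proves (a).

By (i), $g$ is Lipschitz on $\mathcal O$. Take $\mathcal N$ from Proposition 1. Then Lemma 2 with $\nu<\alpha'<\alpha$ gives (3.2).

Finally, $g$ is differentiable at $x_*\notin\mathcal N$. Apply (2.1) to its tangent map and use (3.1). This gives $[x_{k-1},x_k;g]\to g'(x_*)$, unless the sequence terminates. Also $g(x_{k+1})-g(x_k)-g'(x_*)s_k=o(d_k)$. If $\varepsilon_k\to0$, it follows that $d_{k+1}=o(d_k)$. Hence $\|x_{k+1}-x_*\|=o(d_k)$ and $\|x_k-x_*\|\ge(1-o(1))d_k$. □

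The condition $x_*\notin\mathcal N$ holds for almost all data of the perturbed problem
$$f(x)+g(x)+F(x-q)\ni p.\tag{3.4}$$

**Corollary 1.** *In the setting of Theorem 2(b), let $f'$ be Hölder with a positive exponent, and let $\|A_k-f'(x_k)\|=O(k^{-1/2})$. Suppose that the graph of $F$ is covered by countably many Lipschitz images of $\mathbb R^m$. Then Theorem 2 applies to (3.4) for all $(p,q)$ near $0$. For almost all of them, every admissible sequence converges Q-superlinearly and*
$$\|x_k-x_*\|\le k^{-(1/\nu-o(1))k}.$$

*Proof.* For (3.4), $H^{-1}$ is replaced by $y\mapsto q+H^{-1}(y+p-L_1q)$. By (iii), for small $(p,q)$ this map has the Aubin property at $0$ for a point close to $x_2$, with modulus $\kappa$ and slightly smaller radii. The hypotheses persist after slightly decreasing $r$ and increasing $\eta$. Moreover, $\varepsilon_k$ and $\bar\varepsilon_k$ are $O(k^{-1/2})$.

Let $t\mapsto(u(t),v(t))$ run through the Lipschitz maps covering the graph. If (3.4) has a solution in $\mathcal N$, then $(p,q)$ lies in the image of the null set $\mathcal N\times\mathbb R^m$ under one of the Lipschitz maps $(x,t)\mapsto(T(x)+v(t),x-u(t))$. These images are null in $\mathbb R^{m+n}$. □

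For $m=n$ the graph condition holds for every maximal monotone $F$, by Minty's parametrization. So the corollary covers equations and variational inequalities over closed convex sets.

## 4 Divided differences of Broyden type

Let $\mathbb X=\mathbb R^n$ and $\mathbb Y=\mathbb R^m$. Broyden's update for $g$ satisfies the secant equation, so it is a divided difference at the last two iterates. If $A_k$ is also updated by Broyden's formula, as in the experiments of [1], then
$$L_{k+1}=L_k+U_k,\qquad U_k=R_ks_k^T/d_k^2 .$$
Each step needs only one new value of $T$.

We fix $x_1$ and $L_1$, keep the notation of Section 3, and study the problems
$$T(x)+F(x-q)\ni L_1q.\tag{4.1}$$
For constant $F$ these are perturbations of the right-hand side. Given a selection $S$ of $H^{-1}$, we start from $B_1=0$ and iterate
$$x_{k+1}=q+S(y_{k+1}),\qquad y_{k+1}=-\phi(x_k)-B_k(x_{k+1}-x_k),\tag{4.2}$$
$$B_{k+1}=\Pi(B_k+U_k).\tag{4.3}$$
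Equation (4.2) selects the solution of $T(x_k)+L_ks_k+F(x_{k+1}-q)\ni L_1q$ that lies on the branch $S$. The map $\Pi$ is the Frobenius projection onto $\{B:\|B\|\le1/(12\kappa)\}$, which clips singular values. A related constraint on quasi-Newton matrices appears in [12].

**Theorem 3.** *Let $\eta,\kappa>0$ and $\kappa\mu\le1/12$. Suppose that:*

*(i) $\phi$ is $\mu$-Lipschitz on $\mathbb B_{3\eta}(x_1)$;*

*(ii) $S$ is a $\kappa$-Lipschitz selection of $H^{-1}$ on $\mathbb B_{\eta/(4\kappa)}(0)$, and $\|S(0)-x_1\|\le\eta$.*

*Then, for every $q\in\mathbb B_\eta(0)$, the iteration (4.2)–(4.3) is well defined and converges to a solution $x_*$ of (4.1). Moreover:*

*(a) We have*
$$\frac1{|\mathbb B_\eta(0)|}\int_{\mathbb B_\eta(0)}\sum_{k\ge1}\frac{\|x_{k+1}-x_*\|^2}{\|x_k-x_*\|^2}\,dq\le C_n(\kappa\mu)^2.$$
*In particular, for almost every $q$ the convergence is Q-superlinear and $\|x_k-x_*\|^{1/k}=o(k^{-1/2})$.*

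*(b) Outside a set of $q$ of measure at most $C_n(\kappa\mu)^2|\mathbb B_\eta(0)|$, the projection never acts, so the iteration is the unmodified Broyden method.*

*Remark 3.* The selection in (ii) exists when $H$ is strongly metrically regular with modulus $\kappa$ and a large enough radius, for instance when $F$ is maximal monotone and $\langle L_1v,v\rangle\ge\|v\|^2/\kappa$ for all $v$. Solutions need not be isolated: for $F\equiv\{0\}$, any right inverse of $L_1$ gives a selection.

In the proofs we translate and rescale so that $x_1=0$ and $\eta=\kappa=1$. Thus $\mu\le1/12$. By Kirszbraun's theorem we extend $\phi$ and $S$ to the whole spaces with the same Lipschitz constants. We run the iteration for all $q\in\mathbb R^n$, with $R_k=\phi(x_{k+1})-\phi(x_k)-B_ks_k$. Put $u_k=\|U_k\|_F=\|R_k\|/d_k$, so that $u_k\le1/6$ and $u_1\le\mu$.

Equation (4.2) is a fixed point equation for a contraction, so it determines $x_{k+1}$. Since $y_{k+2}-y_{k+1}=-R_k-B_{k+1}s_{k+1}$, we get
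$$d_{k+1}\le\tfrac{12}{11}u_kd_k\le\tfrac2{11}d_k,\qquad\tfrac79d_k\le\|x_k-x_*\|\le\tfrac{11}9d_k,\tag{4.4}$$
where the limit satisfies $x_*=q+S(-\phi(x_*))$. If $\|q\|<1$, then $d_1\le2$. Hence $\|x_k\|\le22/9<3$ and $\|y_{k+1}\|\le\frac1{12}(d_1+\dots+d_k)\le\frac{11}{54}<\frac14$. So the extensions are not used for such $q$, and $x_*$ solves (4.1).

The first lemma shows that the iterates depend on $q$ in a uniformly Lipschitz way.

**Lemma 3.** *Let $\Delta$ denote the difference between the values at $q$ and $q'$. Put $t=\|q-q'\|$ and $D_k=\max\{d_k(q),d_k(q')\}$. For all $k\ge1$,*
$$\|\Delta(x_{k+1}-q)\|\le\tfrac12t,\qquad\|\Delta s_k\|\le\tfrac32t,\qquad D_k\|\Delta B_{k+1}\|_F\le\tfrac98t.$$

*Proof.* Assume inductively that
$$\|\Delta x_k\|\le\tfrac32t,\qquad\|\Delta(x_k-q)\|\le t,\qquad D_k\|\Delta B_k\|_F\le\tfrac14t.\tag{4.5}$$
This is clear for $k=1$. By (4.2), $\|\Delta s_k\|\le\|\Delta y_{k+1}\|+t$ and
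$$\|\Delta y_{k+1}\|\le\tfrac18t+\tfrac1{12}(\|\Delta y_{k+1}\|+t)+\tfrac14t.$$
So $\|\Delta y_{k+1}\|\le t/2$. This gives the first two claims and $\|\Delta x_{k+1}\|\le\frac32t$. Since $R_k=\phi(x_{k+1})+y_{k+1}$, we also get $\|\Delta R_k\|\le\frac58t$.

Drop the index $k$, and suppose by symmetry that $\|s\|\ge\|s'\|$. If $s'\neq0$, then
$$U-U'=(R-R')\frac{s^T}{\|s\|^2}+R'\Big(\frac s{\|s\|^2}-\frac{s'}{\|s'\|^2}\Big)^T,$$
and the last bracket has norm $\|s-s'\|/(\|s\|\|s'\|)$. Therefore
$$D_k\|\Delta U_k\|_F\le\|\Delta R_k\|+\tfrac16\|\Delta s_k\|\le\tfrac78t.$$
This also holds if $s'=0$, because then $R'=0$ and $U'=0$. As $\Pi$ is nonexpansive, the third claim follows. Finally $D_{k+1}\le\frac2{11}D_k$ and $\frac2{11}\cdot\frac98<\frac14$, so (4.5) holds for $k+1$. □

The inverse of $q\mapsto x_*$ is $x\mapsto x-S(-\phi(x))$, which changes distances by a factor in $[\frac{11}{12},\frac{13}{12}]$. From now on we regard all quantities as functions of the solution $x=x_*$. By Lemma 3, each $d_k$ is $2$-Lipschitz, and
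$$\|x_k(x)-x_k(x')\|\ge\tfrac13\|x-x'\|,\qquad k\ge2.\tag{4.6}$$

Take the grid and the set $\Omega$ from Proposition 2. Let $\mathbb P$ and $\mathbb E$ refer to normalized Lebesgue measure on $\Omega$. For $k\ge2$, let $\mathcal W_k$ consist of the maximal grid cubes $Q\subset\Omega$ with $\operatorname{diam}Q\le\inf_Qd_k$. They partition $\Omega\cap\{d_k>0\}$. Let $\mathcal F_k$ be the $\sigma$-algebra generated by $\mathcal W_k$ and the Borel subsets of $\Omega\cap\{d_k=0\}$. Since $d_{k+1}\le d_k$, we have $\mathcal F_k\subset\mathcal F_{k+1}$. Define
$$J_k=\mathbb E[\phi'\mid\mathcal F_k],\quad\Gamma_k=J_{k+1}-J_k,\quad\bar B_k=\mathbb E[B_k\mid\mathcal F_k],\quad w_k=\frac{\phi(x_{k+1})-\phi(x_k)-J_ks_k}{d_k}.$$

**Lemma 4.** *For $k\ge2$ we have $\|B_k-\bar B_k\|_F\le2u_{k-1}$ almost everywhere. Moreover,*
$$\mathbb E\sum_{k\ge2}\big(\|\Gamma_k\|_F^2+\|w_k\|^2\big)\le C_n\mu^2.$$

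*Proof.* On $\{d_k=0\}$ we have $\bar B_k=B_k$ and $w_k=0$. For $x,x'\in Q\in\mathcal W_k$, Lemma 3 and (4.4) give
$$\|B_k(x)-B_k(x')\|_F\le\frac98\cdot\frac{13}{12}\cdot\frac{d_k(x)}{d_{k-1}(x)}\le2u_{k-1}(x).$$
Averaging over $x'$ proves the first claim. Orthogonality of martingale differences gives $\mathbb E\sum\|\Gamma_k\|_F^2\le\mathbb E\|\phi'\|_F^2\le n\mu^2$.

Next we show that
$$\operatorname{diam}Q\le d_k\le6\operatorname{diam}Q\quad\text{on }Q\in\mathcal W_k.\tag{4.7}$$
For a unit cube, the upper bound follows from $d_k\le d_1=\|q+S(0)\|\le\frac{13}{12}\|x\|$ and $\|x\|\le4\sqrt n$. For a smaller cube, its parent contains a point where $d_k<2\operatorname{diam}Q$, and $d_k$ is $2$-Lipschitz.

By (4.4) and (4.7), a cube belongs to at most two of the families $\mathcal W_k$. They also show that $x_k$ and $x_{k+1}$ map $Q\in\mathcal W_k$ into $Q^*$. On $Q$ we have $J_k=J_Q$, so $d_kw_k=(\phi-\ell_Q)(x_{k+1})-(\phi-\ell_Q)(x_k)$. Changing variables with (4.6) gives
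$$\int_Q\|w_k\|^2\le4\cdot3^n(\operatorname{diam}Q)^{-2}\int_{Q^*}\|\phi-\ell_Q\|^2.$$
Sum over $Q$ and $k$ and apply Proposition 2. □

*Proof of Theorem 3.* Convergence was shown above. For $k\ge2$ put $V_k=\|B_k-J_k\|_F^2$. The secant equation gives $(B_k+U_k-J_k)s_k=d_kw_k$. Since $\|J_k\|\le\mu$, we have $\Pi J_k=J_k$. Hence
$$\|B_{k+1}-J_k\|_F^2\le V_k-u_k^2+2\langle U_k,B_k+U_k-J_k\rangle\le V_k-u_k^2+2u_k\|w_k\|.$$
Let $\xi_k=\langle\bar B_k-J_k,\Gamma_k\rangle$. It is bounded and $\mathcal F_{k+1}$-measurable, and $\mathbb E[\xi_k\mid\mathcal F_k]=0$. By Lemma 4, $\|B_{k+1}-\bar B_k\|_F\le u_k+2u_{k-1}$. Expanding $V_{k+1}=\|B_{k+1}-J_k-\Gamma_k\|_F^2$, we obtain
$$\begin{aligned}V_{k+1}&\le V_k-u_k^2+2u_k\|w_k\|+2(u_k+2u_{k-1})\|\Gamma_k\|_F+\|\Gamma_k\|_F^2-2\xi_k\\&\le V_k-\tfrac34u_k^2+\tfrac14u_{k-1}^2+8\|w_k\|^2+25\|\Gamma_k\|_F^2-2\xi_k.\end{aligned}$$
Summing gives, for $N\ge2$,
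$$V_N+\frac12\sum_{k=2}^{N-1}u_k^2\le Z+Y_N,\tag{4.8}$$
where
$$Z=V_2+\tfrac14u_1^2+\sum_{k\ge2}\big(8\|w_k\|^2+25\|\Gamma_k\|_F^2\big),\qquad Y_N=-2\sum_{k=2}^{N-1}\xi_k.$$
Here $(Y_N)$ is a martingale of mean zero. Since $V_2\le(1+\sqrt n)^2\mu^2$, Lemma 4 gives $\mathbb EZ\le C_n\mu^2$. The map $q\mapsto x_*$ is bi-Lipschitz and sends $\mathbb B_1(0)$ into $\Omega$. So bounds for $\mathbb E$ and $\mathbb P$ transfer to averages over $q\in\mathbb B_1(0)$, up to a factor $C_n$.

(a) Taking expectations in (4.8) yields $\mathbb E\sum_{k\ge1}u_k^2\le C_n\mu^2$. By (4.4), $\|x_{k+1}-x_*\|\le2u_k\|x_k-x_*\|$, which proves the integral bound. The rate follows by applying the arithmetic-geometric mean inequality to arbitrarily small tails of $\sum u_k^2$.

(b) We may assume $\mu<1/48$, since otherwise the bound is trivial. The projection does not act at $k=1$, because $u_1\le\mu$. For $k\ge2$,
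$$B_k+U_k=B_k\big(I-s_ks_k^T/d_k^2\big)+\big(\phi(x_{k+1})-\phi(x_k)\big)s_k^T/d_k^2,$$
so $\|B_k+U_k\|\le\sqrt{V_k}+2\mu$. Thus the projection can act only if $V_k>2\tau$, where $2\tau=24^{-2}$. By (4.8), $Y_N\ge-Z$. As $\mathbb EY_N=0$, this gives $\mathbb E|Y_N|\le2\mathbb EZ$. The inequalities of Markov and Doob now yield
$$\mathbb P\big(\sup_NV_N>2\tau\big)\le\mathbb P(Z>\tau)+\mathbb P\big(\sup_N|Y_N|>\tau\big)\le3\,\mathbb EZ/\tau\le C_n\mu^2.\qquad\square$$

## 5 Examples

Both examples concern equations $g(x)=p$ in $\mathbb R^n$, with $g-I$ Lipschitz of an arbitrarily small constant $\mu\in(0,1)$. Thus $f\equiv-p$, $A_k=0$ and $F\equiv\{0\}$.

*Example 1 (a lower bound for all methods).* Fix a method that computes $x_k$ as a Borel function of $p,g(x_1),\dots,g(x_{k-1})$. We construct $g$ such that
$$\|x_k-g^{-1}(p)\|\ge k^{-(1/2+o(1))k}\tag{5.1}$$
for a set of $p\in(0,1)^n$ of measure at least $1/2$.

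Let $\tau=\mu/4$ and $a_j=c(j+1)^{-1/2}/\log(j+2)$, with $c>0$ so small that $\sum_{j\ge0}a_j^2\le\tau^2$. To the dyadic intervals $I\subset[0,1]$ attach independent variables $\theta_I$, uniform on $[-1,1]$. Start from $G_0(t)=t$. Call an interval $I$ of length $2^{-j}$ *active* if the slope of $G_j$ on $I$ is within $\tau$ of $1$. Set
$$G_{j+1}=G_j+a_j\sum_I\theta_I\operatorname{dist}(\cdot,\mathbb R\setminus I),$$
with the sum over these active intervals. The limit $G$ has all slopes in $[1-2\tau,1+2\tau]$. Let $g$ act as $G^{-1}$ on the first coordinate and as the identity on the others. Then $g-I$ is $\mu$-Lipschitz.

Take $p$ uniform on $(0,1)^n$ and independent of the $\theta_I$. Let $t$ and $t_k$ be the first coordinates of $p$ and $x_k$. Let $I_j$ be the closed dyadic interval of length $2^{-j}$ containing $t$, and put
$$\lambda_j=\operatorname{dist}(t,\partial I_j),\qquad X=t+\sum_ja_j\theta_{I_j}\lambda_j.$$
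By Kolmogorov's maximal inequality, all $I_j$ are active with probability at least $1-\sum a_j^2/(3\tau^2)\ge2/3$. On this event, which we call $E$, we have $X=G(t)$.

Let $\zeta_j$ be the first $t_k$ lying in $G(I_j)$, or $\infty$ if there is none. Given $p$, it depends only on $G$ outside the interior of $I_j$, and hence not on $\theta_{I_j}$. Since $2^j\lambda_j$ is uniform on $[0,1/2]$,
$$\mathbb P\big(|\zeta_j-X|\le\epsilon a_j2^{-j}\big)\le\mathbb E\min\{1,\epsilon/(2^j\lambda_j)\}\le3\sqrt\epsilon.$$
Put $Z_j=\log_2^+(a_j2^{-j}/|\zeta_j-X|)$ and $z_j=4\log_2\log(j+3)$. Then $\mathbb E(Z_j-z_j)^+\le C/\log^2(j+3)$. So $\sum_j(Z_j-z_j)^+/(j+1)<\infty$ almost surely, and Kronecker's lemma gives $\sum_{j\le N}(Z_j-z_j)^+=o(N)$.

Work on $E$. Let $j_k$ be the least $j$ with $t_1,\dots,t_k\notin G(I_j)$, and $j_0=0$. If $j_k>j_{k-1}=j$, then $t_k=\zeta_j$, and $|\zeta_j-X|\le2^{1-i}$ for all $i<j_k$. Hence $j_k-j\le2+\log_2(1/a_j)+Z_j$, and in particular $j_k$ is finite. Adding these jumps, we find
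$$j_k\le k\big(2+\log_2(1/a_{j_k})+z_{j_k}\big)+\sum_{j\le j_k}(Z_j-z_j)^+.$$
Therefore $j_k\le(\frac12+o(1))k\log_2k$. Finally $|t_k-X|\ge\lambda_{j_k}/2$, and almost surely $\lambda_j\ge c(p)2^{-j}(j+1)^{-2}$ with $c(p)>0$, by the Borel–Cantelli lemma. So (5.1) holds almost surely on $E$, and Fubini's theorem provides the required $g$.

Summability of the error ratios to a power $\alpha<2$ would give $\|x_k-x_*\|^{1/k}=O(k^{-1/\alpha})$, contrary to (5.1). So the power $2$ in Theorem 3 is optimal for these methods in every dimension. Applied to the scalar secant method, (5.1) also shows that $\nu=2$ is sharp in Theorem 2(b) for $n=1$.

*Example 2 (sharpness of $\nu=n$ for $n\ge2$).* Let $N_k=\lceil c(k+1)^{1/n}\log(k+2)\rceil$, $\tau_0=1$ and $\tau_{k+1}=\tau_k/N_k$. Let $v_k$ be the coordinate vector $e_1$ for even $k$ and $e_2$ for odd $k$. For $k\ge1$ put $\Lambda_k=\tau_{k-1}\mathbb Z^n$ and $\varrho_k=12n\tau_k/\mu$. Since $\sum N_k^{-n}=O(c^{-n})$, we can take $c$ so large that $\varrho_k\le\tau_{k-1}/4$ and the set
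$$P=\{p\in[0,1]^n:\ \operatorname{dist}(p,\Lambda_k)>2\varrho_k\text{ for all }k\ge1\}$$
has measure at least $1/2$.

The balls of stage $k$ are $\mathbb B_{\varrho_k}(o)$ with $o\in\Lambda_k$. Retain those that meet no ball of an earlier stage. Put $\psi(x)=\mu(\varrho_k-\|x-o\|)v_{k+1}$ on each retained ball and $\psi=0$ elsewhere. The retained balls are disjoint, so $\psi$ is $\mu$-Lipschitz. Let $g=I+\psi$.

For $p\in P$ we choose poised divided differences that generate $x_k=p+\tau_kv_k$, $k\ge0$. A vector $\tau_le_i$ either belongs to $\Lambda_j$ (if $l<j$) or has length at most $\tau_j<\varrho_j/2$. Hence $\psi$ vanishes at $p$, at every $x_k$, and at $z_i=x_k+\tau_{k-1}e_i$ for $i\ge3$. For $k\ge1$ define
$$w_k=\theta_k(v_k+v_{k+1}/N_{k-1}),\qquad\theta_k=(N_k-1/N_{k-1})^{-1}\le2/N_{k-1}.$$
Then $\langle w_k,x_{k-1}-x_k\rangle=0$ and $\langle w_k,x_{k+1}-x_k\rangle=-\tau_{k+1}$.

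Let $o\in\Lambda_k$ be nearest to $x_k+4n\tau_{k-1}v_k$. Each $z\in\mathbb B_{\varrho_k}[o]$ has the form $x_k+\tau_{k-1}(4nv_k+v)$ with $\|v\|\le n$. So $\|z-p\|\le6n\tau_{k-1}<\varrho_j$ for $j<k$, and this ball is retained. Also
$$0<\langle w_k,z-x_k\rangle\le6n\theta_k\tau_{k-1}\le\mu\varrho_k.$$
By the intermediate value theorem, the ball contains a point $z_2$ with $\psi(z_2)=\langle w_k,z_2-x_k\rangle v_{k+1}$. Interpolation at $x_k$ and $z_1=x_{k-1},z_2,\dots,z_n$ gives
$$[x_{k-1},x_k;g]=I+v_{k+1}w_k^T,\tag{5.2}$$
and substitution shows that (1.2) holds.

After its second column is divided by $4n$, the matrix $Z/\tau_{k-1}$ of Remark 1 is within $1/2$ of a permutation matrix. So $c_1=5n$, $c_2=4$ and $\sigma=8n$ are valid. The pair $(x_{k-1},x_k)$ determines $k$ and $p$, so these choices are consistent. For all other pairs use orthogonal columns. By (2.1), $\|[x,y;g]-I\|\le\sigma^2\mu$, so Theorem 2 applies for small $\mu$. The steps are unique, and hence admissible. For every $p\in P$, from starting points that depend on $p$,
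$$\|x_k-x_*\|=\tau_k=k^{-(1/n+o(1))k}.$$

*Remark 4.* Neither the null set nor poisedness can be omitted from Theorem 2(b). In Example 2, take all $N_k$ equal to a large odd integer $N$. Then $p=(\frac12,\dots,\frac12)$ lies in $P$, and the error there is $N^{-k}$. With the same $N_k$, now take $g=I$. Use (5.2) whenever $y-x=\tau_kv_k-\tau_{k-1}v_{k-1}$, and $[x,y;g]=I$ otherwise. These divided differences satisfy (1.3) with $\overline M=O(1/N)$ but are not poised, and the error is $N^{-k}$ for every $p$.

## 6 Conclusions

Under the hypotheses of [1] alone, a linear rate is all that can be guaranteed. In finite dimensions, poised divided differences and an accurate approximation of a Hölder derivative give a superlinear rate at almost every limit, with the sharp exponent $1/\max\{2,n\}$. With a Lipschitz solution branch and $\kappa\mu\le1/12$, Broyden's update attains the optimal exponent $1/2$ at one evaluation per step. It does so for almost all perturbations when clipped, and outside a fraction $C_n(\kappa\mu)^2$ of them when unmodified. We have not optimized the constant $1/12$, and we do not know whether the Aubin property can replace the Lipschitz branch in Theorem 3.
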